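# The Price of Summing Ramps in Catenary Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catenary support vector machine (catSVM) learns a stopping pipeline by minimizing a sum of ramp functions. Its authors also gave a tighter bound, a maximum of ramps, and left its optimization open. We determine what is lost by using the sum. We consider global minimizers, bounded features and costs, and a fixed number $S\ge2$ of stages, and we measure excess risk against the best expected maximum bound at norm $B$. With $N$ examples, minimizing the maximum gives excess risk $O(B/\sqrt N)$. For large enough $B$ and $N/B^2$, the worst-case rate of catSVM is $\Theta((B^2/N)^{1/6})$, and it is $\Theta((B^2/N)^{1/4})$ for binary classification costs. The lower bounds hold simultaneously for all monotone norm regularizers, on problems where the benchmark equals the Bayes risk. We also show that the two regularized optimal values differ by at most an absolute constant factor for every $S$. In contrast, if each stage's norm may grow only by a fixed factor $K\ge1$, the worst-case loss ratio is of order $S^{1/\lfloor K\rfloor}$.

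## 1 Introduction

A screening system seldom gathers all of its evidence at once. It runs tests in order and drops a case when further testing no longer seems worthwhile. The tests interact, because each one sees only the cases that its predecessors let through. It is therefore natural to train them together, by minimizing a bound on the total cost.

Kan and Shelton [1] gave two such bounds. The first, $\hat L$, adds up ramp functions over the stages and defines their *catenary support vector machine* (catSVM). The second, $\tilde L$, takes a maximum and is never larger. Their solver worked poorly on $\tilde L$, and they posed its optimization as an open problem. This paper asks how much a solution to that problem would improve catSVM.

We give three answers. The first is that $\hat L$ can imitate $\tilde L$. For any number of stages, it comes within a factor $1+\epsilon$ of the regularized optimum of $\tilde L$ once the regularization parameter is reduced by a factor $O(\epsilon^{-4})$ (Theorem 1 and Corollary 1).

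The second, our main result, is that the imitation is expensive in data. Fix the number of stages $S\ge2$, and let features and costs be bounded. The table gives the worst-case number of examples needed for the true cost to come within a small $\epsilon$ of the best expected $\tilde L$ at norm $B\ge8$ (Theorems 2 and 3).

| Objective, minimized globally | General costs | Classification costs |
|---|---|---|
| Maximum, $\tilde L$ | $O(B^2/\epsilon^2)$ | $O(B^2/\epsilon^2)$ |
| Sum, $\hat L$ (catSVM) | $\Theta(B^2/\epsilon^6)$ | $\Theta(B^2/\epsilon^4)$ |

In our hard examples the benchmark is the Bayes risk. No norm regularizer helps, even one chosen after seeing the sample.

The third answer concerns separate norm constraints on the stages. If catSVM may use $K$ times the norm of its competitor at each stage, with $K\ge1$ fixed, its true cost can be larger by a factor of order $S^{1/\lfloor K\rfloor}$. This exponent is exact (Theorem 4).

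## 2 Related Work

The stopping problem comes from chained boosting [2], and several other surrogates have been designed for multi-stage classifiers. Trapeznikov et al. [3] use sigmoids and prove a two-stage margin bound. Wang et al. [4] write the risk as a maximum and relax it to a linear program. Liu et al. [5] give a Bayes-consistent cascade loss. Consistency does not settle our question, since $\hat L$ and $\tilde L$ both equal the true loss when all scores are large in magnitude.

Generalization bounds are known for cascades [1,6] and for maxima of linear functions [7], and they are tight for one halfspace [8]. They compare the risk of a classifier with its empirical margin loss. Our lower bounds concern which classifier an objective selects. Sums and maxima have also been compared for multi-class SVMs, through their consistency [9] and through the dependence of their complexity on the number of classes [10]. The gap found here is in the exponent of the sample size, and it appears with two stages.

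We borrow two proof ideas. The use of a memoryless random threshold to charge a near miss to an actual hit comes from low-diameter graph decompositions [11,12], and a related argument underlies the sparse vector technique [13]. We add margin bands of shrinking width, which remove the dependence on $S$. The noisy atoms in Section 6.1 are the classical device for lower bounds in agnostic learning [14].

The closest work in spirit is that of Ben-David et al. [15], who rank convex single-stage surrogates by the error they guarantee relative to a margin benchmark. For the two catenary bounds, the only earlier comparison we know is the pointwise inequality $\tilde L\le\hat L$ in [1].

## 3 Sequential Stopping Problem

We use the model of [1,2]. An example is a pair $(x,c)$. Stage $j\in\{1,\dots,S\}$ sees a vector $x_j$ in a separable Hilbert space, with $\|x_j\|\le1$. This covers bounded kernels. The cost vector $c$ lies in $[0,1]^{S+1}$. Rejection at stage $j$ costs $c_j$, and acceptance costs $c_{S+1}$.

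A pipeline $f$ has scores $u_j=f_j(x_j)=w_j\cdot x_j+b_j$. We write $\|f\|^2=\sum_j\|w_j\|^2$, so the biases are not penalized. Let $\tau$ be the first stage with $u_j<0$, or $S+1$ if there is none. The loss is $L(u,c)=c_\tau$. We abbreviate $L(f(x),c)$ to $L(f)$, and likewise for other losses. The average over $N$ independent training examples $(X_i,C_i)$ is $\hat{\mathbf E}_N$.

We call $c$ a *classification cost* if $c_1\le\dots\le c_S$ and either $c_{S+1}\ge c_S$ or $c_{S+1}\le c_1$. The experiments in [1] add misclassification penalties to cumulative feature costs. Their vectors are of this type unless the false negative penalty is so small that immediate rejection is best for every example. A special case is the pair of *zero-one costs*: $(1,\dots,1,0)$ for a positive example and $(0,\dots,0,1)$ for a negative one.

Throughout, $\kappa$ is an absolute constant whose value may change between statements.

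## 4 Comparing the Sum and the Maximum

### 4.1 Loss Bounds

Let $m_j=\min_{k\ge j}c_k$. The incremental costs are $\alpha_j=m_{j+1}-m_j$ and $\beta_j=c_j-m_j$. They are nonnegative, $\beta_{S+1}=0$, and

$$d_j:=c_j-m_1=\beta_j+\sum_{k<j}\alpha_k .\tag{1}$$

Let $\phi(t)=\min(1,\max(0,1+t))$. The ramps for passing stage $j$ and for stopping there are

$$A_j(u)=\phi(\min(u_1,\dots,u_j)),\qquad R_j(u)=\phi(\min(u_1,\dots,u_{j-1},-u_j)),$$

and we put $R_{S+1}=A_S$. The two bounds of [1] are

$$\hat L=m_1+\sum_{j=1}^S(\alpha_jA_j+\beta_jR_j),\qquad \tilde L=m_1+\max_{1\le j\le S+1}d_jR_j .\tag{2}$$

The superscripts $\alpha$ and $\beta$ appear interchanged in Equation (8) of [1]. We use the reading that matches the accompanying text and bounds $L$.

**Lemma 1.** *We have $L\le\tilde L\le\hat L\le m_1+\sum_{j=1}^{S+1}d_jR_j$. If every $|u_j|\ge1$, then $L=\tilde L=\hat L$.*

*Proof.* The first inequality holds because $R_\tau=1$. For $j>k$ we have $R_j\le A_k$, and with (1) this gives the second. Let $j$ be the first stage after $k$ with a negative score, or $S+1$ if there is none. Then $R_j=A_k$. Hence $A_k\le\sum_{j>k}R_j$, and (1) gives the third inequality. If every $|u_j|\ge1$, then $R_j=I[\tau=j]$ and the two ends of the chain agree. ∎

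Note that $\hat L$ charges an example for every exit near which it passes. For a positive example with zero-one costs and $u=0$, we have $\tilde L=1$ and $\hat L=S$.

### 4.2 Random Margin Bands

We now rescale and shift the scores so that repeated charges become rare. Fix $h\in(0,1)$ and $q\in(0,1)$. Put $r=(1-q)^{1/4}$ and

$$t_\ell=h(1-r^\ell),\qquad \ell=0,1,2,\dots$$

Each stage independently draws a level $\ell_j$ with $P\{\ell_j=\ell\}=q(1-q)^\ell$. It then stretches the band $[t_{\ell_j},t_{\ell_j+1})$ onto $[-1,1)$:

$$v_j=a_j(u_j-t_{\ell_j})-1,\qquad a_j=\frac{2}{t_{\ell_j+1}-t_{\ell_j}} .$$

Let $\sigma$ be the first stage with $v_j<-1$, that is, with $u_j<t_{\ell_j}$. Let $\sigma=S+1$ if there is none.

**Lemma 2.** *Fix $u$ and $c$, and let $T=\tilde L(u,c)-m_1$. Then*

$$\mathbf E[\hat L(v,c)]-m_1\le\frac{\mathbf E[d_\sigma]}{1-q},\qquad d_\sigma\le\frac{T}{1-h},\qquad \mathbf E[a_j^2]\le\frac{128}{h^2q^2}.$$

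*Proof.* We have $A_j(v)=0$ for $j\ge\sigma$. Also, $R_j(v)=0$ if $j>\sigma$ or $v_j\ge1$. Thus

$$\hat L(v,c)-m_1\le\sum_{j=1}^S\Big(\alpha_jI[\sigma>j]+\beta_jI[\sigma\ge j]\,I[v_j<1]\Big).$$

By (1), replacing $I[v_j<1]$ with $I[v_j<-1]$ turns the right side into $d_\sigma$. The event $\{\sigma\ge j\}$ is independent of $\ell_j$. Moreover, the law of $\ell_j$ given $\ell_j\ge1$ is the law of $\ell_j+1$. Therefore

$$P\{v_j<-1\}=P\{u_j<t_{\ell_j}\}\ge(1-q)P\{u_j<t_{\ell_j+1}\}=(1-q)P\{v_j<1\}.$$

This proves the first claim.

Before stage $\sigma$ all the $u_j$ are nonnegative, and $u_\sigma<h$ if $\sigma\le S$. So $R_\sigma(u)\ge1-h$, which proves the second claim.

Finally, $q=1-r^4\le4(1-r)$, and so

$$\mathbf E[a_j^2]=\frac{4q}{h^2(1-r)^2}\sum_{\ell\ge0}r^{2\ell}=\frac{4(1+r^2)}{h^2(1-r)^2}\le\frac{128}{h^2q^2}.\qquad∎$$

**Theorem 1.** *For every $S$ and $0<\epsilon\le1$ there are random increasing affine maps $u_j\mapsto v_j$, with slopes $a_j$ satisfying $\mathbf E[a_j^2]\le\kappa\epsilon^{-4}$, such that for all $u$ and $c$,*

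$$\mathbf E[\hat L(v,c)]-m_1\le(1+\epsilon)\big(\tilde L(u,c)-m_1\big).\tag{3}$$

*If (3) is required only for classification costs, we can take $\mathbf E[a_j^2]\le\kappa\epsilon^{-2}$.*

*Proof.* For general costs, apply Lemma 2 with $h=q=\epsilon/4$ and use $(1-\epsilon/4)^{-2}\le1+\epsilon$.

For classification costs we make $h$ and $q$ random and common to all stages. Let $\eta=\epsilon/20$, let $U$ be uniform on $[0,1]$, and set

$$V=\max(U,\eta),\qquad h=V/10,\qquad q=\eta V^{-2/3}.$$

Then $q\le\eta^{1/3}\le1/2$, so $1/(1-q)\le1+2q$. Since $\mathbf E[V^{-2/3}]\le3$, we have $\mathbf E[q]\le3\eta$ and

$$\mathbf E[a_j^2]\le12800\,\eta^{-2}\,\mathbf E[V^{-2/3}]\le\kappa\epsilon^{-2}.$$

Let $\tau$ be the stopping stage of $u$. The thresholds $t_\ell$ are nonnegative, so $\sigma\le\tau$. If $\tau\le S$ or $c_{S+1}\ge c_S$, then $d_\sigma\le d_\tau\le T$. In that case Lemma 2 bounds the left side of (3) by $(1+6\eta)T$.

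In the remaining case, $\tau=S+1$ and $d_{S+1}=0$. Let $y=u_j\ge0$ be a smallest score. If $h\le y$, then $\sigma=S+1$ and $d_\sigma=0$. In particular, (3) holds when $y\ge1/10$, so assume $y<1/10$.

Condition on a value of $V$ with $h>y$. If $y<t_{\ell_j}$, then $\sigma\le j$, and $d_\sigma\le d_j\le T/(1-y)\le(1+2y)T$. Otherwise $d_\sigma\le T/(1-h)\le(1+2h)T$. Let $\ell$ be the largest level with $t_\ell\le y$, so that $r^\ell\ge1-y/h$. The second alternative has probability

$$1-(1-q)^{\ell+1}\le1-(1-q)(1-y/h)^4\le q+4y/h .$$

Hence $\mathbf E[d_\sigma\mid V]\le(1+10y+q)T$. By Lemma 2, for every $V$,

$$\mathbf E[\hat L(v,c)\mid V]-m_1\le I[V>10y]\,(1+10y+6q)\,T .$$

Now $P\{V>10y\}\le1-10y+\eta$. The expectation is therefore at most

$$\big((1+10y)(1-10y+\eta)+18\eta\big)T\le(1+20\eta)T=(1+\epsilon)T.\qquad∎$$

**Corollary 1.** *Let $0<\epsilon\le1$. For every sample, every $\lambda>0$ and every pipeline $f$,*

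$$\min_g\Big(\hat{\mathbf E}_N[\hat L(g)]+\lambda\|g\|^2\Big)\le(1+\epsilon)\,\hat{\mathbf E}_N[\tilde L(f)]+\kappa\epsilon^{-4}\lambda\|f\|^2 .$$

*For classification costs, $\epsilon^{-4}$ can be replaced by $\epsilon^{-2}$.*

*Proof.* Composing each $f_j$ with its random map gives a pipeline with weights $a_jw_j$. Take the expectation of its objective and use $m_1\ge0$. ∎

Note that $S$ does not appear. By Lemma 1 and the case $\epsilon=1$, a global minimizer of the catSVM objective also minimizes the regularized $\tilde L$ objective up to an absolute constant factor.

## 5 Performance Bounds

We measure performance against

$$\tilde L_B^*=\inf_{\|f\|\le B}\mathbf E[\tilde L(f)] .$$

We need a standard uniform bound. Fix $0<\delta<1$ and let $\zeta=\big(S+\sqrt{\ln(2/\delta)}\big)/\sqrt N$.

**Lemma 3.** *With probability at least $1-\delta$, every pipeline satisfies*

$$\big|\mathbf E[\tilde L(f)]-\hat{\mathbf E}_N[\tilde L(f)]\big|\le\kappa\big(\|f\|\sqrt{S/N}+\zeta\big).$$

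*Proof.* The loss $\tilde L$ lies in $[0,1]$, is 1-Lipschitz in $u$ for the Euclidean norm, and depends only on the scores clipped to $[-1,1]$. We may therefore assume $|b_j|\le\|w_j\|+1$.

Maurer's inequality [16] states that for 1-Lipschitz functions $\psi_i:\mathbb R^S\to\mathbb R$ and independent uniform signs $\varepsilon_i,\varepsilon_{ij}$,

$$\mathbf E\sup_f\sum_i\varepsilon_i\psi_i(f(X_i))\le\sqrt2\,\mathbf E\sup_f\sum_{i,j}\varepsilon_{ij}f_j(X_{ij}).$$

On the class $\|f\|\le n$, the bias vector has norm at most $n+\sqrt S$. By Cauchy–Schwarz, the right side is at most $\sqrt2(2n+\sqrt S)\sqrt{SN}$. Symmetrization and McDiarmid's inequality then bound the deviation on this class by

$$\frac{2\sqrt2\,(2n\sqrt S+S)}{\sqrt N}+\sqrt{\frac{\ln(2^{n+1}/\delta)}{2N}},$$

except with probability $2^{-n}\delta$. Take a union bound over integers $n\ge1$ and use $n=\lfloor\|f\|\rfloor+1$. ∎

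**Theorem 2.** *Let $B>0$ and $\nu=B\sqrt{S/N}$. In each case below there is a $\lambda>0$, depending only on $B$, $S$ and $N$, such that for every distribution the claim holds with probability at least $1-\delta$.*

*(a) Every minimizer $g$ of $\hat{\mathbf E}_N[\tilde L(g)]+\lambda\|g\|^2$ has $\mathbf E[L(g)]\le\tilde L_B^*+\kappa(\nu+\zeta)$.*

*(b) Every minimizer $g$ of $\hat{\mathbf E}_N[\hat L(g)]+\lambda\|g\|^2$ has $\mathbf E[L(g)]\le\tilde L_B^*+\kappa(\nu^{1/3}+\zeta)$.*

*(c) For distributions with classification costs, (b) holds with $\nu^{1/2}$ in place of $\nu^{1/3}$.*

*Proof.* We may assume $\nu\le1$. In each case, every $f$ with $\|f\|\le B$ satisfies

$$\hat{\mathbf E}_N[\tilde L(g)]+\lambda\|g\|^2\le\hat{\mathbf E}_N[\tilde L(f)]+\epsilon+\lambda Q^2B^2\tag{4}$$

for suitable $\epsilon$ and $Q\ge1$. In (a), take $\epsilon=0$ and $Q=1$. In (b) and (c), Lemma 1 and Corollary 1 allow any $\epsilon\in(0,1]$, with $Q=O(\epsilon^{-2})$ and $Q=O(\epsilon^{-1})$ respectively.

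Apply Lemma 3 to both $g$ and $f$, and use

$$\kappa\|g\|\sqrt{S/N}\le\lambda\|g\|^2+\frac{\kappa^2S}{4\lambda N}.$$

With $L\le\tilde L$, inequality (4) and $\lambda=\sqrt{S/N}/(QB)$, we obtain

$$\mathbf E[L(g)]\le\mathbf E[\tilde L(f)]+\epsilon+O(Q\nu+\zeta).$$

Choose $\epsilon=\nu^{1/3}$ in (b) and $\epsilon=\nu^{1/2}$ in (c), and take the infimum over $f$. ∎

The slower rates arise because catSVM needs steep scores to avoid repeated charges. The next section shows that a norm budget which permits such scores can be spent on noise first.

## 6 Lower Bounds

### 6.1 Dependence on the Sample Size

We allow the general regularizer of [1].

**Definition 1.** *A pipeline is a* catSVM solution *for a sample if it globally minimizes*

$$\hat{\mathbf E}_N[\hat L(f)]+\Omega(\|w_1\|,\dots,\|w_S\|)$$

*for some $\Omega:[0,\infty)^S\to[0,\infty]$ that is finite at the origin and nondecreasing in each argument.*

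The function $\Omega$ may depend on the sample and on the distribution. The definition thus covers hard constraints, separate parameters for the stages, and any method of tuning them. Let $L^*$ be the Bayes risk, the least expected loss over all measurable stage rules.

**Theorem 3.** *There are absolute constants $\kappa_0,N_0>0$ with the following property. Let $S\ge2$, $B\ge8$, $N\ge N_0B^2$ and $p\in\{1/6,1/4\}$. There is a distribution, with zero-one costs if $p=1/4$, such that*

*(i) each stage sees all the features of the earlier stages;*

*(ii) $\tilde L_B^*=L^*$;*

*(iii) with probability at least $0.9$, every catSVM solution $f$ has*

$$\mathbf E[L(f)]\ge L^*+\kappa_0\,(B^2/N)^p .$$

*Proof.* We treat $S=2$ first.

**The distribution.** Put

$$\epsilon_0=\tfrac1{16}(B^2/N)^p,\qquad M=\lfloor\epsilon_0^2N\rfloor,\qquad\epsilon=\sqrt{M/N},\qquad\mu=\epsilon/200 .$$

Since $\epsilon_0^2N\ge\frac14\sqrt{N/B^2}$, a large enough $N_0$ ensures $M\ge10^4$. Then $\epsilon_0/2\le\epsilon\le\epsilon_0\le1/16$. Let $h=\mu$ if $p=1/6$, and $h=1$ if $p=1/4$. In both cases

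$$256\,h\,\epsilon^2\sqrt N\le B .\tag{5}$$

An input is a triple $(s,z,e)$, where $e$ is either zero or a standard basis vector $e_\ell$ of $\mathbb R^M$. The stages see

$$x_1=(2s/B,\ e/2),\qquad x_2=(2s/B,\ 2z/B,\ e/2).$$

Table 1 gives the distribution. All feature vectors have norm at most 1.

**Table 1.** The hard distribution

| Part | Input $(s,z,e)$ | Mass | Probability of a positive label |
|---|---|---|---|
| Positive marks | $(1,1,0)$, $(3,1,0)$ | $\mu$ each | $1$ |
| Negative marks | $(1,-1,0)$, $(3,-1,0)$, $(-1,3,0)$ | $(1/4-2\mu)/3$ each | $0$ |
| Segment | $(s,s-2,0)$, $s$ uniform on $[-h,h]$ | $1/4$ | $1/2$ |
| Atoms | $(-1,-1,e_\ell)$, $1\le\ell\le M$ | $1/(2M)$ each | $1/2-\epsilon/30$ |

The costs are zero-one, with one exception. When $p=1/6$, a positive example on the segment has cost $(\phi(s),\phi(-s),0)$. In both cases, positive examples on the segment have $c_1,c_2\in[1-\mu,1]$.

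Let $f^*$ have scores $(s,z)$, so that $\|f^*\|^2=B^2/2$. It accepts the positive marks and rejects everything else. On the segment it rejects at stage 1 when $s<0$ and at stage 2 otherwise. It therefore minimizes the conditional expected cost at almost every input.

On the marks and atoms, both scores have magnitude at least 1, so $\tilde L(f^*)=L(f^*)$. On the segment, both losses vanish for a negative example, since $z\le-1$. For a positive example there, both equal $1$ when $p=1/4$, and both equal $\phi(s)\phi(-s)=1-|s|$ when $p=1/6$. This proves (ii).

**A typical sample.** Let $Z_\ell$ be the number of positive examples minus the number of negative examples at atom $\ell$. Let $G=\sum_\ell\max(Z_\ell,0)$. We claim that the following hold together with probability at least $0.9$.

- (E1) $G\ge\epsilon N/10$.
- (E2) $\sum_\ell Z_\ell^2\le16N$.
- (E3) At most $4\mu N$ examples fall on the positive marks.
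- (E4) Every subinterval of $[-h,h]$ of length $16h\epsilon$ contains the $s$-coordinates of at least $\epsilon N/2$ positive segment examples.

The mean of $Z_\ell$ is $-1/(30\epsilon)$, and its variance $D^2$ lies between $\frac49\epsilon^{-2}$ and $\frac12\epsilon^{-2}$. Let $Y=Z_\ell-\mathbf E[Z_\ell]$. This is a sum of independent centered terms bounded by 2, so $\mathbf E[Y^4]\le3D^4+4D^2\le4D^4$. Hölder's inequality gives $\mathbf E|Y|\ge D^3/\sqrt{\mathbf E[Y^4]}\ge D/2$. Hence

$$\mathbf E[\max(Z_\ell,0)]\ge\frac D4-\frac1{30\epsilon}\ge\frac2{15\epsilon},$$

and $\mathbf E[G]\ge2\epsilon N/15$. Replacing one example changes $G$ by at most 2. By McDiarmid's inequality, (E1) fails with probability at most $e^{-M/1800}$.

Since $\mathbf E\sum_\ell Z_\ell^2\le0.51N$, Markov's inequality shows that (E2) fails with probability at most $0.032$. By Chebyshev's inequality, (E3) fails with probability at most $1/(2\mu N)\le100/M$.

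For (E4), consider the variable that equals $s$ on positive segment examples and 2 on all others. Each interval in (E4) has probability $\frac18\cdot\frac{16h\epsilon}{2h}=\epsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. With $t=\epsilon/4$, (E4) fails with probability at most $2e^{-M/8}$.

The four failure probabilities sum to less than $0.1$. Fix a sample satisfying (E1)–(E4).

**Two competitors.** Define the *gain* of a pipeline over immediate rejection by

$$\Gamma(f)=\sum_{i=1}^N\big(C_{i1}-\hat L(f(X_i),C_i)\big).$$

The constant pipeline with scores $(-1,1)$ has zero weights and gain 0. Now add $4e_\ell$ to its first weight vector for every $\ell$ with $Z_\ell>0$. The new pipeline accepts exactly those atoms, and all its scores are $\pm1$. It has $\|w_1\|\le4\sqrt M$, $w_2=0$, and gain $G$ by Lemma 1. Since $\Omega$ is monotone, every catSVM solution satisfies

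$$\Gamma(f)\ge0,\qquad\text{and}\qquad\Gamma(f)\ge\epsilon N/10\ \text{ if }\ \|w_1\|\ge4\sqrt M .\tag{6}$$

**The shape of an accurate pipeline.** Suppose that $\mathbf E[L(f)]<L^*+10^{-6}\epsilon$. We will show that $f$ violates (6).

The conditional excess cost of $f$ over $f^*$ is nonnegative almost everywhere, so no part of the distribution can contribute $10^{-6}\epsilon$ to the excess risk. In particular, $f$ classifies all five marks correctly.

Regard the scores at $e=0$ as affine functions $f_1(s)$ and $f_2(s,z)$. Both positive marks are accepted, so stage 1 passes $s=1$ and $s=3$. Therefore

$$f_2(1,1),\ f_2(3,1)\ \ge\ 0\ >\ f_2(1,-1),\ f_2(3,-1).$$

It follows that $f_2(-1,3)=2f_2(1,1)-f_2(3,-1)>0$. The mark $(-1,3,0)$ must then be rejected at stage 1. Thus

$$f_1(s)=a(s-\theta),\qquad 0<a\le2\|w_1\|/B,\qquad -1<\theta\le1 .$$

Stage 2 has a negative score on the whole segment. Indeed, with $t=(1-s)/2\ge0$,

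$$f_2(s,s-2)=(1+t)f_2(1,-1)-t\,f_2(3,1)<0 .$$

We also have $|\theta|\le h$. For $p=1/4$ this was just shown. For $p=1/6$, a value $|\theta|>h$ would send the whole segment to the same exit. The excess cost would be $\frac18\cdot\frac h4=\epsilon/6400$, which is too large.

Finally, each accepted atom adds $\epsilon/(30M)$ to the excess risk. So $f$ accepts at most $3\cdot10^{-5}M$ atoms.

**The gain of an accurate pipeline.** We first use $\hat L\ge L$. The gain on the atoms is at most the sum of $Z_\ell$ over the accepted atoms. By (E2) and Cauchy–Schwarz, this is at most

$$4\sqrt{3\cdot10^{-5}MN}\le\epsilon N/40 .$$

The gain on the marks is at most $4\mu N$ by (E3). Each segment example is rejected and gains at most $\mu$. Together these give

$$\Gamma(f)\le\epsilon N/40+5\mu N=\epsilon N/20 .\tag{7}$$

This violates (6) if $\|w_1\|\ge4\sqrt M$.

Suppose instead that $\|w_1\|<4\sqrt M$. By (5),

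$$a\le8\epsilon\sqrt N/B\le\frac1{32h\epsilon}.$$

Since $|\theta|\le h$ and $16\epsilon\le1$, some subinterval of $[-h,h]$ of length $16h\epsilon$ has $\theta$ as an endpoint. On it $|u_1|\le1/2$. Because $u_2<0$, a positive segment example there has

$$\hat L=c_1\phi(-u_1)+c_2\phi(u_1)\ge(1-\mu)(2-|u_1|)\ge\tfrac32(1-\mu).$$

Its gain is thus at most $\mu-1/4$, whereas (7) allowed it $\mu$. By (E4) there are at least $\epsilon N/2$ such examples. Hence

$$\Gamma(f)\le\epsilon N/20-\epsilon N/8<0,$$

which again violates (6). This proves (iii) for $S=2$, with $\kappa_0=10^{-6}/32$.

**More stages.** Prepend $S-2$ stages with zero features. At these stages, rejection costs 1 for a positive example and 0 for a negative one. The Bayes risk is unchanged. Give $f^*$ and the two competitors zero weights and bias 1 at the new stages, which preserves their losses and norms.

An accurate pipeline accepts the positive marks, so its new biases are nonnegative. Its $L$ then equals that of its last two stages, and its $\hat L$ is at least theirs. The argument applies as before, with gain measured against rejection at stage $S-1$. ∎

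Note that Theorem 2(a) gives excess Bayes risk $O(B/\sqrt N)$ on these same distributions, for fixed $S$. There is no conflict with the $N^{-1/2}$ bounds of [1], which are stated relative to $\hat L$. On our samples, $\hat L$ ranks every accurate pipeline below one of the two competitors, and that competitor has no larger norm at any stage.

Theorem 3 also shows that both exponents in Theorem 1 are optimal for $S\ge2$. A bound $\mathbf E[a_j^2]=O(\epsilon^{-\gamma})$ would give the rate $N^{-1/(\gamma+2)}$ in the proof of Theorem 2. So $\gamma\ge4$ in general, and $\gamma\ge2$ for classification costs.

### 6.2 Dependence on the Number of Stages

Theorem 1 avoids any dependence on $S$ by making a few stages very steep. This is ruled out when each stage has its own norm bound, as in the kernel classes analyzed in [1].

**Theorem 4.** *Fix $K\ge1$ and let $k=\lfloor K\rfloor$.*

*(a) For every distribution and pipeline $f$, there is a pipeline $g$ whose weight norm at each stage is at most $K$ times that of $f$, and*

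$$\mathbf E[\hat L(g)-m_1]\le3k\,S^{1/k}\,\mathbf E[\tilde L(f)-m_1].$$

*(b) There is $\kappa_K>0$ such that the following holds for all sufficiently large $S$. There are a finitely supported distribution, with zero-one costs and one scalar feature per stage, and a pipeline $f$ with all $w_j=1$, such that every minimizer $g$ of $\mathbf E[\hat L(g)]$ subject to $\max_j|w_j|\le K$ has*

$$\mathbf E[L(g)]\ge\kappa_K\,S^{1/k}\,\mathbf E[\tilde L(f)]>0 .$$

*Proof of (a).* We use the construction of Section 4.2 with different bands. Let $t_\ell=-1+2\ell/k$. Draw independent levels $\ell_j\in\{0,\dots,k-1\}$ with $P\{\ell_j\ge\ell\}=S^{-\ell/k}$ for $\ell\le k-1$. Put $v_j=k(u_j-t_{\ell_j})-1$, and define $\sigma$ and $T$ as before.

Each band lies in $[-1,1]$, so $1\pm v_j\le k(1\pm u_j)$. Hence $R_j(v)\le kR_j(u)$. By Lemma 1,

$$\hat L(v,c)-m_1\le kT\cdot\#\{j:R_j(v)>0\}.$$

Apart from $j=\sigma$, a stage is counted only if $\sigma\ge j$ and $u_j$ lies in the band drawn for it.

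Suppose $u_j$ lies in band $\ell\le k-2$. Then $P\{\ell_j=\ell\}\le S^{1/k}P\{\ell_j>\ell\}$, and $\ell_j>\ell$ implies $v_j<-1$. By independence,

$$P\{\sigma\ge j,\ \ell_j=\ell\}\le S^{1/k}P\{\sigma=j\}.$$

Such stages contribute at most $S^{1/k}$ to the expected count. The stages with $u_j$ in band $k-1$ contribute at most $S\cdot S^{-(k-1)/k}=S^{1/k}$. The expected count is therefore at most $1+2S^{1/k}\le3S^{1/k}$. Average over the examples and fix a choice of levels that does no worse than the mean.

*Proof of (b).* Put

$$\xi=1-\frac K{k+1}>0,\qquad n=\left\lfloor\Big(\frac{S}{2(1+2/\xi)^2}\Big)^{1/k}\right\rfloor,\qquad W=\frac{\xi n}{5k}.$$

Take $S$ large enough that $W\ge1$. Let $y_\ell=-1+2\ell/(k+1)$ for $0\le\ell\le k+1$. Stage $j$ sees coordinate $j$ of $x\in[-1,1]^S$. We use the following examples, with unnormalized weights.

- A positive *anchor* $(1,\dots,1)$ has weight $W$.
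- For each $j$, a negative anchor has $-1$ in coordinate $j$ and 1 elsewhere. It has weight $W$.
- For $1\le\ell\le k$ and $1\le s\le S$, a positive *probe* $(\ell,s)$ has $x_j=1$ for $j<s$ and $x_j=y_\ell$ for $j\ge s$. It has weight $1/(kS)$.

The pipeline $f_j(x_j)=x_j$ has $\tilde L=0$ on the anchors, and its total $\tilde L$ lies in $(0,1]$. It suffices to show that every minimizer $g$ misclassifies an anchor, since its total true loss is then at least $W$.

Suppose $g$ classifies all anchors correctly. Comparison with immediate rejection shows that its total $\hat L$ is at most $W+1\le2W$. We have $g_j(1)\ge0>g_j(-1)$, so $g_j$ is increasing and has a zero in $[-1,1]$. Let $y_{\ell_j}$ be a grid point nearest to that zero, and call $\ell_j$ the level of stage $j$. The slope is at most $K$, so

$$|g_j(y_{\ell_j})|\le1-\xi .$$

A stage of level $k+1$ adds at least $\xi$ to $\hat L$ on the positive anchor. A stage of level 0 does so on its own negative anchor. At most $2/\xi$ stages can therefore have one of these two levels.

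Let $n_\ell(s)$ count the stages $j\ge s$ of level $\ell$ for which no stage in $[s,j]$ has a higher level. On probe $(\ell,s)$, each such stage has $R_j\ge\xi$. This is because all earlier scores are at least $-1+\xi$, and its own score is at most $1-\xi$. The probe thus has $\hat L\ge\xi\,n_\ell(s)$.

Consider the vector $(n_{k+1}(s),\dots,n_0(s))$. Moving from $s+1$ to $s$ leaves the entries above level $\ell_s$ unchanged and increases the entry at level $\ell_s$ by one. The $S$ vectors are therefore strictly ordered lexicographically, and hence distinct. At most $(1+2/\xi)^2n^k\le S/2$ of them have all of $n_1(s),\dots,n_k(s)$ below $n$.

So at least $S/2$ probes have $\hat L\ge\xi n$. Their weighted loss is at least $\xi n/(2k)>2W$, a contradiction. ∎

Note that the exponent changes only at integers. Every fixed $K<2$ leaves a worst-case factor of order $S$, while $K=2$ reduces it to order $\sqrt S$.

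## 7 Conclusion

The choice between the two catenary bounds affects the rate of learning. For a fixed number $S\ge2$ of stages, and relative to the best maximum bound at a given norm, minimizing the sum has worst-case rate $N^{-1/6}$, or $N^{-1/4}$ for classification costs. Minimizing the maximum achieves $N^{-1/2}$. No tuning of a norm regularizer closes this gap.

Our results concern global minimizers. They do not describe the local solutions found by the concave-convex procedure, and they do not give an efficient algorithm for either objective. The distributions in Theorem 3 depend on $N$ and have growing dimension. We have not optimized the constants or the dependence on $S$ in Theorem 2. A practical solver for $\tilde L$ remains to be found.

## References

1. Kan, K.F., Shelton, C.R.: Catenary support vector machines. In: ECML PKDD (2008)
2. Shelton, C.R., Huie, W., Kan, K.F.: Chained boosting. In: NIPS, pp. 1281–1288 (2007)
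3. Trapeznikov, K., Saligrama, V., Castañón, D.: Multi-stage classifier design. arXiv:1205.4377 (2012)
4. Wang, J., Trapeznikov, K., Saligrama, V.: An LP for sequential learning under budgets. In: AISTATS (2014)
5. Liu, S.X., Regol, F., Valkanas, A., Rebeschini, P., Coates, M.: Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709 (2026)
6. DeSalvo, G., Mohri, M., Syed, U.: Learning with deep cascades. In: ALT (2015)
7. Attias, I., Kontorovich, A.: Fat-shattering dimension of k-fold aggregations. arXiv:2110.04763 (2021)
8. Larsen, K.G., Schalburg, N.: Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692 (2025)
9. Tewari, A., Bartlett, P.L.: On the consistency of multiclass classification methods. Journal of Machine Learning Research 8 (2007)
10. Lei, Y., Dogan, Ü., Zhou, D.-X., Kloft, M.: Data-dependent generalization bounds for multi-class classification. IEEE Transactions on Information Theory 65(5) (2019)
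11. Linial, N., Saks, M.: Low diameter graph decompositions. Combinatorica 13(4) (1993)
12. Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. In: FOCS (1996)
13. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9(3–4) (2014)
14. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
15. Ben-David, S., Loker, D., Srebro, N., Sridharan, K.: Minimizing the misclassification error rate using a surrogate convex loss. In: ICML (2012)
16. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
17. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability 18(3) (1990)
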